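\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheoremstyle{plainup}{3pt}{3pt}{}{16pt}{\bfseries}{:}{.5em}{}
\theoremstyle{plainup}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{construction}{Construction}

\begin{document}
\title{On Secure Placement Delivery Arrays:\\ A Short Proof of Privacy for Distinct Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded caching one signal serves several users, and its composition may tell each of them what the others have requested. Cheng, Liang and Wei showed that a $(K,F,Z,S)$ secure placement delivery array (SPDA) gives a scheme with memory ratio $(F+Z)/(2F)$, transmission rate $S/F$ and subpacketization $F$ that avoids this leakage: when the demands are pairwise distinct, the signals addressed to a user add nothing to its knowledge of the other demands. In this paper their theorem is proved, for the same scheme, by one change of variables. Each integer in a column of an SPDA occurs there twice, and exchanging the two rows removes the other users' demands from everything a fixed user receives. No probability has to be computed, and the proof remains valid if the user knows the whole library. We also give a short proof of their lower bound on $S$, and derive their three classes of SPDAs, including the optimal one, from a single construction.
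\end{abstract}

\begin{IEEEkeywords}
Coded caching, private demands, secure placement delivery array, change of variables, transmission rate
\end{IEEEkeywords}

\section{Introduction}
A network can use its idle hours to put parts of popular files close to the users. Coding increases the benefit, since one later transmission can then help several users at once. It also ties the users together: to decode, a user must be told which packets were combined, and these packets were chosen according to other people's requests.

\subsection{Coded caching system}
In the model of Maddah-Ali and Niesen \cite{MN}, a server with $N$ files broadcasts to $K$ users, each able to store $M$ files. The caches are filled in the placement phase, before the demands are known. In the delivery phase each user asks for a file, and the server answers with XORs of packets. The number $F$ of packets per file is the subpacketization, and the length $R$ of the broadcast, measured in files, is the transmission rate. Yan et al.\ \cite{YCTC} described both phases by one array, the placement delivery array (PDA).

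\subsection{Secure coded caching}
Sengupta et al.\ \cite{STC} protected the files from a wiretapper by adding a cached one-time pad to every signal. Wan and Caire \cite{WC} formulated information-theoretic privacy of the demands. One of their schemes secretly permutes the coded symbols of each file and puts one symbol of every file into every signal. Secret permutations are also used in \cite{GRKDK,LLKL}.

Cheng, Liang and Wei \cite{CLW} introduced SPDAs to obtain schemes of this kind with uncoded packets. Their main theorem, \cite[Theorem 1]{CLW}, says that the scheme realized by any SPDA is private when the demands are distinct. The only earlier proof known to us is theirs. It factors a conditional probability over the files and evaluates the factors by counting ordered selections of packet indices, separately for the requested file and for the others. The count relies on the further fact that no packet is repeated among the signals of one user.

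Two later works are close to ours. Yan and Tuninetti \cite{YT} obtain a secure and private scheme from any PDA. Since an SPDA becomes a PDA when the integers repeated within a row are replaced by stars, their theorem reaches the parameters of \cite{CLW}, even for arbitrary demands and colluding users. However, their users store keys mixed with linear combinations of the files, so their result does not cover the scheme of \cite{CLW}, whose caches hold only uncoded packets and independent keys. Xu et al.\ \cite{XCCX} store each cache in a secret random basis. They prove privacy by a demand-dependent change of basis, together with rank arguments.

\subsection{Contribution and organization}
We prove \cite[Theorem 1]{CLW} for every SPDA, with the scheme unchanged. As in \cite{CLW}, the demands are distinct, and privacy refers to a single user and the signals addressed to it. The only probabilistic fact needed is that a uniform permutation stays uniform when composed with a fixed one. This kind of invariance is standard; it is used in private information retrieval \cite{SJ} and in \cite{WC,XCCX}. Our contribution is to read the required permutations directly from the columns of the array. This removes the factorization, the counting and the verification that packets are not repeated, and it needs no basis extension or rank computation.

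The other theorems of \cite{CLW} are proved as well, as listed in Table \ref{tab-main}. None of that material is used in the proof of the main theorem.

\begin{table}[!htbp]
\centering
\caption{The results of \cite{CLW} and their proofs in this paper}\label{tab-main}
\begin{tabular}{|l|l|l|}
\hline
Result in \cite{CLW} & Here & Method\\ \hline
Theorem 1 (privacy for distinct demands) & Theorem \ref{th-main} & One change of variables\\ \hline
Lemma 1, Theorem 2 (lower bound for SPDAs) & Theorem \ref{th-bound} & Double counting and a completed square\\ \hline
Theorems 3--5 (three classes of SPDAs) & Theorem \ref{th-classes} & One construction, with Baranyai's partition\\ \hline
\end{tabular}
\end{table}

Section \ref{sec-model} fixes the model, and Section \ref{sec-scheme} proves the main theorem. Sections \ref{sec-bound} and \ref{sec-constr} treat the lower bound and the constructions. Section \ref{sec-concl} concludes.

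\section{System model with security}\label{sec-model}
We write $[0,K)=\{0,1,\ldots,K-1\}$, and $\binom{a}{b}=0$ unless $0\le b\le a$. The model is that of \cite{CLW}. There are $N\ge K$ files of $B$ bits. File $n$ consists of $F$ packets $W_{n,i}$, $i\in[0,F)$, of equal size, and we call $(n,i)$ the \emph{label} of $W_{n,i}$. There are $S$ signals. Signal $s$ is addressed to a publicly known group $\mathcal U_s\subseteq[0,K)$, and we put $\mathcal S_k=\{s\mid k\in\mathcal U_s\}$.

\begin{itemize}
\item \textbf{Placement phase:} The server draws secret uniform permutations $\phi=(\phi_0,\ldots,\phi_{N-1})$ of $[0,F)$ and independent uniform keys $T=(T_0,\ldots,T_{S-1})$ of $B/F$ bits each. User $k$ stores a set $\mathcal Z_k$ of $MF$ labelled packets and the keys $\mathcal T_k=(T_s)_{s\in\mathcal S_k}$.
\item \textbf{Delivery phase:} The demands $\mathbf d=(d_0,\ldots,d_{K-1})$ reach the server privately. For each $s$ the server sends $T_s\oplus X_s$ to $\mathcal U_s$, where $X_s$ is an XOR of packets. A header $H_s$ lists the labels of these packets in the order of the files. User $k$ also receives $\phi_{d_k}$ privately.
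\end{itemize}

Following \cite{CLW}, keys are not charged to $M$, and labels, headers and the messages $\phi_{d_k}$ have negligible size. Thus $R=S/F$. In \cite{CLW} keys and signals are indexed by their groups, which are assumed to be different; we index them by $s$.

We assume that $W=(W_{n,i})_{n,i}$, $T$, $\mathbf d$, $\phi_0,\ldots,\phi_{N-1}$ are mutually independent. For the independent uniform files of \cite{CLW}, this holds whether the $j$-th segment of file $n$ is given the label $(n,j)$ or the label $(n,\phi_n(j))$. We need no other assumption on the distribution of $W$. Because the keys are one-time pads and the headers below depend only on $(\phi,\mathbf d)$, a wiretapper learns nothing about the files \cite{STC}.

The \emph{view} of user $k$ is
\[
V_k=\bigl(d_k,\ \phi_{d_k},\ \mathcal Z_k,\ \mathcal T_k,\ (H_s,X_s)_{s\in\mathcal S_k}\bigr).
\]
Let $\mathbf d_{-k}$ denote the demands of the other users. The privacy constraint of \cite{CLW} is
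\begin{equation}\label{eq-privacy}
I\bigl(\mathbf d_{-k};(X_s)_{s\in\mathcal S_k}\mid \phi_{d_k},\mathcal Z_k,d_k\bigr)=0,\qquad k\in[0,K),
\end{equation}
where the groups, being constant, are omitted from the conditioning. We shall prove
\begin{equation}\label{eq-strong}
I(\mathbf d_{-k};V_k,W\mid d_k)=0,\qquad k\in[0,K).
\end{equation}
By the chain rule, \eqref{eq-strong} implies \eqref{eq-privacy}, with or without the headers attached to the signals.

\section{Coded caching schemes with private demands based on SPDAs}\label{sec-scheme}

\subsection{Secure placement delivery array}
\begin{definition}[\cite{CLW}]\label{def-SPDA}
Let $S\ge1$. A $(K,F,Z,S)$ SPDA is an $F\times K$ array over $\{*\}\cup[0,S)$ such that
\begin{itemize}
\item[C1.] every column has $Z$ stars;
\item[C2.] every $s\in[0,S)$ occurs at least four times;
\item[C3.] for every $s$, the rows and columns that contain $s$ can be ordered so that they meet in
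\[
\begin{pmatrix}
s&s&\cdots&s\\
s&*&\cdots&*\\
{*}&s&\cdots&*\\
\vdots&\vdots&\ddots&\vdots\\
{*}&*&\cdots&s
\end{pmatrix}.
\]
\end{itemize}
\end{definition}

Let $\mathcal U_s$ be the set of columns containing $s$, so that $\mathcal S_k$ is the set of integers in column $k$. A column $k\in\mathcal U_s$ contains $s$ exactly twice: in the top row of the pattern, which we call $a_s$, and in one other row, which we call $b_{s,k}$. Hence every $\mathcal S_k$ has size
\[
m=\frac{F-Z}{2}.
\]

\begin{example}\label{ex-array}
The following $(4,7,1,6)$ SPDA is taken from \cite{CLW}.
\[
\begin{array}{c|cccc}
 &0&1&2&3\\ \hline
0&0&0&5&5\\
1&1&4&1&4\\
2&2&3&3&2\\
3&*&0&1&2\\
4&0&*&3&4\\
5&1&3&*&5\\
6&2&4&5&*
\end{array}
\]
For $s=0$ we have $\mathcal U_0=\{0,1\}$, $a_0=0$, $b_{0,0}=4$ and $b_{0,1}=3$.
\end{example}

\subsection{The scheme realized by an SPDA and its privacy}
In our notation, \cite[Algorithm 1]{CLW} reads as follows.
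\begin{itemize}
\item[1.] \textbf{Placement phase:} Let $\mathcal C_k$ consist of the rows with a star in column $k$ and the rows $a_s$, $s\in\mathcal S_k$. Besides its keys, user $k$ stores
\begin{equation}\label{eq-cache}
\mathcal Z_k=\{(n,i,W_{n,i})\mid n\in[0,N),\ i\in\phi_n(\mathcal C_k)\}.
\end{equation}
\item[2.] \textbf{Delivery phase:} For $s\in[0,S)$ the server sends $T_s\oplus X_s$, where
\begin{equation}\label{eq-signal}
X_s=\bigoplus_{l\in\mathcal U_s}W_{d_l,\phi_{d_l}(b_{s,l})}\ \oplus\bigoplus_{n\notin\{d_l\mid l\in\mathcal U_s\}}W_{n,\phi_n(a_s)}.
\end{equation}
\end{itemize}

\begin{example}
In Example \ref{ex-array} let $N=5$ and $\mathbf d=(0,1,2,3)$. User $0$ has $\mathcal C_0=\{0,1,2,3\}$ and receives $X_0,X_1,X_2$. The left table gives the row that each file contributes to each of these signals.
\[
\begin{array}{c|ccccc}
n&0&1&2&3&4\\ \hline
X_0&4&3&0&0&0\\
X_1&5&1&3&1&1\\
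X_2&6&2&2&3&2
\end{array}
\qquad\longrightarrow\qquad
\begin{array}{c|ccccc}
n&0&1&2&3&4\\ \hline
X_0&4&0&0&0&0\\
X_1&5&1&1&1&1\\
X_2&6&2&2&2&2
\end{array}
\]
Exchange rows $0,3$ for file $1$, rows $1,3$ for file $2$, and rows $2,3$ for file $3$. These exchanges take place inside $\mathcal C_0$. They produce the right table, where files $1,2,3$ look exactly like the unrequested file $4$.
\end{example}

\begin{theorem}[{\cite[Theorem 1]{CLW}}]\label{th-main}
Let a $(K,F,Z,S)$ SPDA be given, and let $\mathbf d$ have any distribution on the vectors with pairwise distinct entries. Then \eqref{eq-cache} and \eqref{eq-signal} define a $(K,M,N)$ coded caching scheme with $M/N=\frac{F+Z}{2F}$, transmission rate $S/F$ and subpacketization $F$. It satisfies \eqref{eq-strong}, and hence the privacy constraint \eqref{eq-privacy}.
\end{theorem}

\begin{proof}
Fix a user $k$. We have $|\mathcal C_k|=Z+m=(F+Z)/2$, and $S$ signals of one packet each are sent, which gives the parameters. The rows outside $\mathcal C_k$ are the $b_{s,k}$, $s\in\mathcal S_k$. By C3, user $k$ holds every term of such an $X_s$ except $W_{d_k,\phi_{d_k}(b_{s,k})}$, so it recovers its file.

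For $l\ne k$, let $\tau_l$ be the permutation of the rows that exchanges $a_s$ and $b_{s,l}$ for every $s\in\mathcal S_k\cap\mathcal S_l$ and fixes all other rows. These pairs are disjoint, because $a_s$ and $b_{s,l}$ are the two positions of $s$ in column $l$. In column $k$ the same two rows contain $s$ and $*$. Therefore $\tau_l$ moves only rows of $\mathcal C_k$, and it fixes $a_s$ for every $s\in\mathcal S_k\setminus\mathcal S_l$. Since the demands are distinct, we may define
\[
\psi_n=\begin{cases}
\phi_n\circ\tau_l&\text{if } n=d_l \text{ with } l\ne k,\\
\phi_n&\text{otherwise.}
\end{cases}
\]
Then $\phi_{d_k}=\psi_{d_k}$ and $\phi_n(\mathcal C_k)=\psi_n(\mathcal C_k)$ for all $n$. For $s\in\mathcal S_k$, the signal \eqref{eq-signal} becomes, label by label,
\begin{equation}\label{eq-alone}
X_s=W_{d_k,\psi_{d_k}(b_{s,k})}\ \oplus\bigoplus_{n\ne d_k}W_{n,\psi_n(a_s)}.
\end{equation}
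So $V_k$ is a function of $(d_k,\psi,W,T)$ alone.

For each value of $\mathbf d$ the map $\phi\mapsto\psi$ is a bijection of the set of $N$-tuples of permutations. Hence $\psi$, like $\phi$, is uniform given $(\mathbf d,W,T)$. Thus $(\psi,W,T)$ is independent of $\mathbf d$, and \eqref{eq-strong} follows.
\end{proof}

\begin{remark}
Formula \eqref{eq-alone} is what the server would send, using the permutations $\psi$, if nobody but user $k$ had made a request. So the view of each user is distributed as if that user were alone.
\end{remark}

\begin{remark}
Like \eqref{eq-privacy}, the theorem concerns the signals addressed to user $k$. The other headers can leak information if they are readable: in Example \ref{ex-array}, $H_0$ and $H_5$ agree exactly at the unrequested files. To prevent this, lengthen $T_s$ by $N\lceil\log_2F\rceil$ bits and encrypt $H_s$ too. The transmissions with $s\notin\mathcal S_k$ are then jointly uniform and independent of $(\mathbf d,V_k,W)$, so \eqref{eq-strong} holds with the entire broadcast added to $V_k$.
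\end{remark}

\section{The minimum transmission rate}\label{sec-bound}
An SPDA is \emph{optimal} if no SPDA with the same $K$, $F$ and $Z$ has a smaller $S$. The bound below is \cite[Lemma 1]{CLW}, written in terms of $m$. As in \cite{YCTC,WCYT,CLW}, we count the stars that the integers force in each row. The proof in \cite{CLW} passes to arrays in which no row is both an $a_s$ and a $b_{s',k}$. Inequality \eqref{eq-square} treats all rows alike and makes that step unnecessary.

\begin{theorem}\label{th-bound}
Every $(K,F,Z,S)$ SPDA satisfies
\begin{equation}\label{eq-bound}
S\ \ge\ \frac{Km}{1+\frac{KZ}{m+Z}}\ =\ \frac{K(F-Z)}{2+2K-\frac{2K(F-Z)}{F+Z}}.
\end{equation}
\end{theorem}

\begin{proof}
Let $z_j$ be the number of stars in row $j$, and let $y_j$ be the number of pairs $(s,k)$ with $b_{s,k}=j$. Then
\[
y_j+z_j\le K,\qquad \sum_jz_j=KZ,\qquad \sum_jy_j=\sum_s|\mathcal U_s|=Km.
\]
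By C3, $|\mathcal U_s|\le1+z_j$ whenever $b_{s,k}=j$. So the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq-count}
\frac{(Km)^2}{S}\le\sum_s\sum_{k\in\mathcal U_s}|\mathcal U_s|\le Km+\sum_jy_jz_j.
\end{equation}
In every row,
\begin{equation}\label{eq-square}
(m+Z)^2y_jz_j=(y_j+z_j)(Z^2y_j+m^2z_j)-(Zy_j-mz_j)^2\le K(Z^2y_j+m^2z_j).
\end{equation}
Summing over $j$ yields $\sum_jy_jz_j\le K^2mZ/(m+Z)$. Substituting this in \eqref{eq-count} proves \eqref{eq-bound}.
\end{proof}

With $\zeta=Z/F$, the bound says that the scheme realized by an SPDA has
\[
R\ge\frac{K(1-\zeta)(1+\zeta)}{2(1+\zeta+2K\zeta)}.
\]
Dropping the factor $1+\zeta$ from the numerator gives \cite[Theorem 2]{CLW}.

\section{Constructions of SPDAs}\label{sec-constr}

\subsection{Arrays from colourings}
Let $1\le t<K$. A colouring of the $(t+1)$-subsets of $[0,K)$ is \emph{proper} if different sets of the same colour are disjoint. Some colours may be unused. The three constructions of \cite{CLW} are instances of the following one, whose rows of the first kind form the PDA of the scheme in \cite{MN}.

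\begin{construction}\label{con}
Take a proper colouring with $c$ colours, and use the $(t+1)$-subsets as the integers of the array. The columns are indexed by $k\in[0,K)$, and there are two kinds of rows.
\begin{itemize}
\item Each $t$-subset $A$ gives a row. Its entry in column $k$ is $*$ if $k\in A$, and $A\cup\{k\}$ otherwise.
\item Each colour gives a row. Its entry in column $k$ is the set of that colour containing $k$, or $*$ if there is none.
\end{itemize}
\end{construction}

A $(t+1)$-set $D$ occurs exactly in the columns $k\in D$, once in the row of its colour and once in the row $D\setminus\{k\}$. The latter row has stars in the other columns of $D$. This proves C3, and also C2 since $2(t+1)\ge4$. Each column contains $\binom{K-1}{t}$ sets, twice each, which proves C1. So the array is an SPDA with
\begin{equation}\label{eq-param}
F=\binom Kt+c,\qquad m=\binom{K-1}{t},\qquad Z=F-2m,\qquad S=\binom{K}{t+1}.
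\end{equation}

The colourings with the fewest colours come from Baranyai's theorem \cite{Bar}, which is used without proof in \cite{CLW}. For completeness we include the known argument of Brouwer and Schrijver \cite{BS}, with its integral flow step written as a rounding.

\begin{lemma}[\cite{Bar}]\label{le-bar}
If $h\mid K$, the $h$-subsets of $[0,K)$ can be split into $\binom{K-1}{h-1}$ partitions of $[0,K)$.
\end{lemma}

\begin{proof}
For $i=0,\ldots,K$ we build $\binom{K-1}{h-1}$ lists, each of $K/h$ pairwise disjoint, possibly empty sets with union $[0,i)$, such that each $A\subseteq[0,i)$ occurs $\binom{K-i}{h-|A|}$ times in total. For $i=0$ take all sets empty. The case $i=K$ is the lemma.

Given the lists for some $i<K$, regard each occurrence of a set $A$ in a list as an edge of a bipartite multigraph joining $A$ to that list. Give it the nonnegative weight $(h-|A|)/(K-i)$. The weights sum to $1$ at each list, and to the integer $\binom{K-i-1}{h-|A|-1}$ at $A$. Hence no vertex meets exactly one edge of nonintegral weight, and such edges, if there are any, contain an even cycle. Raise and lower the weights alternately along the cycle, all by the same amount, until one becomes integral. Repeating this makes all weights $0$ or $1$ and preserves the sums.

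In each list, add the point $i$ to the occurrence of weight $1$. Now $A\cup\{i\}$ occurs $\binom{K-i-1}{h-|A|-1}$ times, and by Pascal's rule $A$ occurs $\binom{K-i-1}{h-|A|}$ times, as required.
\end{proof}

\subsection{The three classes}
\begin{theorem}[{\cite[Theorems 3--5]{CLW}}]\label{th-classes}
Let $1\le t<K$. An SPDA with the parameters \eqref{eq-param} exists in each of the following cases.
\begin{itemize}
\item[(i)] $(t+1)\mid K$ and $c=\binom{K-1}{t}$. This SPDA is optimal.
\item[(ii)] $c=\binom{K'-1}{t}$, where $K'>K$ is a multiple of $t+1$.
\item[(iii)] $c=\binom{K}{t+1}$.
\end{itemize}
For distinct demands, these SPDAs give schemes that satisfy \eqref{eq-strong} and have the parameters in Table \ref{tab-classes}.
\end{theorem}

\begin{table}[!htbp]
\centering
\caption{The schemes of Theorem \ref{th-classes}}\label{tab-classes}
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|c|c|c|c|}
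\hline
Case & Subpacketization $F$ & Memory ratio $M/N$ & Rate $R$\\ \hline
(i) & $\binom Kt+\binom{K-1}{t}$ & $\frac{K}{2K-t}$ & $\frac{K-t}{t+1}\cdot\frac{K}{2K-t}$\\ \hline
(ii) & $\binom Kt+\binom{K'-1}{t}$ & $\bigl(\binom{K-1}{t-1}+\binom{K'-1}{t}\bigr)/F$ & $\binom{K}{t+1}/F$\\ \hline
(iii) & $\binom Kt+\binom{K}{t+1}$ & $1-\frac{(K-t)(t+1)}{K(K+1)}$ & $\frac{K-t}{K+1}$\\ \hline
\end{tabular}
\end{table}

\begin{proof}
We apply Construction \ref{con}. In (i), the colour classes are the partitions given by Lemma \ref{le-bar} with $h=t+1$. In (ii), take that colouring for $K'$ and restrict it to the subsets of $[0,K)$. In (iii), give every set its own colour. Theorem \ref{th-main} gives $M/N=1-m/F$ and $R=S/F$, which are the entries of the table.

In case (i) we have $Z=\binom{K-1}{t-1}$ and $m+Z=\binom Kt$, so $KZ/(m+Z)=t$. The bound \eqref{eq-bound} therefore equals $\frac{K}{t+1}\binom{K-1}{t}=\binom{K}{t+1}=S$, and the SPDA is optimal.
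\end{proof}

\section{Conclusion}\label{sec-concl}
For distinct demands, the privacy of the scheme of Cheng, Liang and Wei follows from a symmetry visible in the array. In the signals addressed to one user, the request of another user only exchanges some pairs of cached rows, and the secret permutations absorb these exchanges. This proves their main theorem without computing any probability, even for a user who knows the library. Their lower bound follows from double counting and one inequality per row, and their three classes of SPDAs come from three colourings in one construction.

\end{document}
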